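# SHARP BOUNDS FOR THE DETERMINISTIC CONVERSION OF LIPSCHITZ DEMICONTRACTIVE MAPPINGS INTO NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient algorithm of Arfat, Kumam, Khan and Ngiamsunthorn treats an averaged demicontractive mapping as a nonexpansive one. We determine how far this step can be repaired by any deterministic rule that evaluates a mapping $T$ and returns the values of a nonexpansive mapping with the same fixed points. No bounded number of evaluations suffices, even on an interval. For $L$-Lipschitz quasi-nonexpansive self-mappings of the unit ball of $\mathbb R^d$, with $d\ge3$ and $L>1$, the optimal worst-case number of evaluations at points with $\|x-Tx\|\ge\varepsilon$ is $(\sqrt{L^2-1}/\varepsilon)^{d-1}$ for small $\varepsilon$, up to factors depending only on $d$. For continuous demicontractive mappings in a separable Hilbert space, finitely many evaluations at each point always suffice, and continuity cannot be dropped.

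**Key Words and Phrases:** Demicontractive mapping, nonexpansive mapping, fixed point problem, oracle complexity, lower bound.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 68Q17.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. A mapping $T:C\to C$ with $Fix(T)\ne\emptyset$ is $\Bbbk$-demicontractive [8], where $0\le\Bbbk<1$, if
$$\|Tx-p\|^2\le\|x-p\|^2+\Bbbk\|x-Tx\|^2\qquad(x\in C,\ p\in Fix(T)).\tag{1.1}$$
For $\Bbbk=0$ it is called quasi-nonexpansive. We write $r(x)=\|x-Tx\|$ for the residual.

Arfat et al. [2] seek a common solution of pseudomonotone equilibrium problems, a split null point problem and the fixed point problem of demicontractive mappings $T_1,T_2,\dots$. They form the averages $T_m'=\alpha Id+(1-\alpha)T_m$ with $\Bbbk\le\alpha<1$ (the second coefficient is misprinted there as $1+\alpha$), and then the mappings
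$$Q_{k,k+1}=Id,\qquad Q_{k,m}=\beta_mT_m'Q_{k,m+1}+(1-\beta_m)Id,\qquad S_k=Q_{k,1}.\tag{1.2}$$
Their treatment of $S=\lim_kS_k$ rests on the statement that every $T_m'$ is nonexpansive.

That statement holds for strict pseudocontractions [5], which is the setting of [16]. Under (1.1), the average need only be quasi-nonexpansive. For instance, $Tx=x-x/(1+x^2)$ is quasi-nonexpansive on $\mathbb R$, while each of its averages has derivative greater than $1$ on $(1,\infty)$.

One may hope that a more elaborate formula, with several adaptively chosen evaluations of $T$, produces a nonexpansive mapping $N_T$ with $Fix(N_T)=Fix(T)$. We answer this question for deterministic rules.

- No bounded number of evaluations suffices if $C$ has more than one point. This remains so for Lipschitz constants arbitrarily close to $1$ (Corollary 3.4).
- For $L$-Lipschitz quasi-nonexpansive self-mappings of the unit ball of $\mathbb R^d$, with $d\ge3$ and $L>1$, the optimal cost at points with $r(x)\ge\varepsilon$ has order $(\sqrt{L^2-1}/\varepsilon)^{d-1}$ as $\varepsilon\to0$ (Theorems 3.1 and 3.5).
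- If $N_T$ may have additional fixed points of residual below $\varepsilon$, the optimal cost over all points has the same order, for every $d\ge2$.
- For continuous demicontractive mappings in a separable space, finitely many evaluations at each point suffice (Theorem 3.6). This restores the properties of (1.2).

By comparison, the iteration $x\mapsto(x+Tx)/2$ from the origin finds a point of the unit ball with $r(x)<\varepsilon$ within $4/\varepsilon^2+1$ evaluations, in any dimension. Thus computing one value of $N_T$ can be exponentially harder than solving the problem approximately.

The model resembles the local filters of Saks and Seshadhri [14] and of Jha and Raskhodnikova [10]. Those filters enforce monotonicity or a Lipschitz condition on discrete domains, and fixed points play no role in them. The closest lower bounds known to us concern finding solutions. Hirsch et al. [9] treat fixed points of general Lipschitz mappings. Anagnostides et al. [1, Proposition 1.15] show that approximate Minty solutions require $\Omega(1/\varepsilon)$ evaluations on the line and $\Omega(2^d)$ in dimension $d$.

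These bounds do not apply here. Our rules need not locate a solution, and we impose no lower bound on a nonzero displacement $\|x-N_Tx\|$. Hiding a small perturbation from the queries is a classical device [13]. The additional ingredient below is a limiting argument that handles arbitrarily small displacements.

## 2. Preliminaries

We use standard facts on the projection $P_C$ and on proximal mappings from [3]. Let $B$ be the closed unit ball of $\mathbb R^d$, and let $a_+=\max\{a,0\}$. For $L>1$, let $\mathcal T_L(C)$ be the class of $L$-Lipschitz quasi-nonexpansive self-mappings of $C$, and put
$$\Lambda=\sqrt{L^2-1}.$$

**Definition 2.1.** A *rule* receives $x\in C$, evaluates $T$ at finitely many points of $C$, called *queries*, and returns a point $N_Tx\in C$. Each query, the decision to stop and the output are arbitrary functions of $x$ and the previous answers. The *cost* at $(T,x)$ is the number of queries. All other computations are exact and free.

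The rule is an *$\varepsilon$-converter* for a class of mappings if every $T$ in the class satisfies:

- (C1) $N_T$ is nonexpansive;
- (C2) $Fix(T)\subset Fix(N_T)$;
- (C3) $N_Tx\ne x$ whenever $r(x)\ge\varepsilon$.

It is an *exact converter* if (C1) holds and $Fix(N_T)=Fix(T)$. An exact converter is an $\varepsilon$-converter for every $\varepsilon>0$.

We extend a rule arbitrarily to sequences of answers that come from no mapping in the class. If $N_Tx=x-g$ and $N_Tx'=x'-g'$, then (C1) reads
$$\|g-g'\|^2\le2\langle g-g',x-x'\rangle.\tag{2.1}$$

**Lemma 2.2.** *Let $T\in\mathcal T_L(C)$ and $H_x=\{z\in\mathcal H:\|Tx-z\|\le\|x-z\|\}$.*

1. *The set $Fix(T)$ is closed, convex and contained in $H_x$, and $r$ is $2L$-Lipschitz.*
2. *If $z\in H_x\cap C$, then $r(x)\le2\|x-z\|$ and $r(z)\le2L\|x-z\|$.*
3. *If $z$ is a convex combination of points $x_i\in C$ with $\|x_i-z\|\le D$ and $r(x_i)\le\eta$, then $r(z)^2\le\Lambda^2D^2+2LD\eta+\eta^2$.*

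*Proof.* Parts 1 and 2 follow from $Fix(T)=C\cap\bigcap_xH_x$ and the triangle inequality. If $z=\sum\lambda_ix_i$, then
$$r(z)^2=\sum\lambda_i\big(\|Tz-x_i\|^2-\|z-x_i\|^2\big).$$
Inserting $\|Tz-x_i\|\le L\|z-x_i\|+\eta$ gives part 3. □

**Lemma 2.3** ([11, 7])**.** *Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Its inscribed ellipsoid $E$ of largest volume, with centre $o$, satisfies $K\subset o+d(E-o)$. A half-space whose boundary passes through the centroid of $K$ contains at most the fraction $1-1/e$ of its volume.*

The next function is comparable to $|t-c|$, but takes only countably many values as $c$ varies.

**Lemma 2.4.** *For each $c\in[0,1]$ there is a $1$-Lipschitz function $\omega_c$ on $[0,1]$ with*
$$|t-c|/8\le\omega_c(t)\le|t-c|,\qquad\omega_c(t)\in\mathbb Q+\mathbb Qt.$$

*Proof.* Let $\omega_c(t)$ be the supremum of $\operatorname{dist}(t,\mathbb R\setminus J)$ over the intervals $J=(i2^{-k},(i+2)2^{-k})$, with $i\in\mathbb Z$ and $k\ge0$, that do not contain $c$. The Lipschitz property and the upper bound are immediate.

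For $t\ne c$, choose $k$ with $|t-c|/4<2^{-k}\le|t-c|/2$. An interval of level $k$ whose midpoint is nearest to $t$ omits $c$ and contributes at least $2^{-k-1}$. This gives the lower bound. At each level $k$ at most two intervals contribute a positive value, and that value is at most $2^{-k}$. Hence the supremum is attained, and it lies in $\mathbb Q+\mathbb Qt$. □

**Lemma 2.5.** *Let $K_j\subset\mathcal H$ be closed convex sets with $F=C\cap\bigcap_jK_j\ne\emptyset$, and let $0<\lambda_j\le1$. For $1\le n\le\infty$ and $x\in C$ put*
$$f_n(z)=\sup_{j\le n}\lambda_j\operatorname{dist}(z,K_j)^2,\qquad N_nx=\arg\min_{z\in C}\{f_n(z)+\|z-x\|^2\}.$$

1. *Each $N_n$ is firmly nonexpansive and fixes $F$ pointwise, and $Fix(N_\infty)=F$.*
2. *$f_n(N_nx)\ge f_n(x)/4$.*
3. *If $f_\infty(N_nx)=f_n(N_nx)$, then $N_\infty x=N_nx$.*

*Proof.* The function $f_n$ is finite, continuous and convex. Thus $N_n$ is a proximal mapping whose fixed points are the minimizers of $f_n$ on $C$. This proves part 1. Part 3 follows from $f_\infty\ge f_n$.

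For part 2, let $z=N_nx$, $A=\sqrt{f_n(z)}$ and $D=\|z-x\|$. The function $\sqrt{f_n}$ is $1$-Lipschitz. Moving $z$ towards $x$ by $\theta\in(0,D]$ therefore gives $A^2+D^2\le(A+\theta)^2+(D-\theta)^2$. Letting $\theta\to0$ yields $D\le A$, and so $\sqrt{f_n(x)}\le2A$. □

## 3. Algorithms and complexity analysis

We begin with the lower bound.

**Theorem 3.1.** *Let $L>1$, $0<\varepsilon\le\min\{1,\Lambda\}/320$ and*
$$M=\frac12\left(\frac{\Lambda}{320\,\varepsilon}\right)^{d-1}.$$
*The following hold for the class $\mathcal T_L(B)$.*

- *(a) If $d\ge3$, every $\varepsilon$-converter has cost at least $M$ at some pair $(T,x)$ with $r(x)\ge\varepsilon$.*
- *(b) If $d=2$, every $\varepsilon$-converter has cost at least $M$ at some pair $(T,x)$.*
- *(c) If $d=1$, every exact converter has unbounded cost.*

**Remark 3.2.** The mappings used below have a unique fixed point and are $\Bbbk$-demicontractive for every $\Bbbk\in[0,1)$. They drift towards a hyperplane, and the position of the fixed point within it is visible only in a thin slab that the queries miss. Two small bumps push points away from one another. We show that a converter working at one bump must find the other.

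Write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. For $d\ge2$, let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^{d-1}$, with $e_2=0$ if $d=2$. Put $w=4\varepsilon/\Lambda\le1/80$.

Let $V$ be a maximal $2w$-separated subset of the ball of radius $1/40$ about $-e_1/4$, and let $V'=V+e_1/2$. Comparing volumes gives
$$n:=|V|\ge(80w)^{1-d}=2M.$$
Put $u_v=(e_2-e_1)/\sqrt2$ for $v\in V$, and $u_v=(e_2+e_1)/\sqrt2$ for $v\in V'$. For a set $U$ consisting of at most one point of $V$ and at most one point of $V'$, define
$$\phi_v(y)=\tfrac\Lambda2\,(w-\|y-v\|)_+,\qquad\phi_U=\sum_{v\in U}\phi_v,\qquad\psi_U(y)=y+4\sum_{v\in U}\phi_v(y)^2u_v.$$
Each bump $\phi_v$ has height $2\varepsilon$. For $d=1$, we take $V=V'=\{0\}=\mathbb R^0$ and $n=1$, and we use only $U=\emptyset$.

Call $q\in\mathbb R^{d-1}$ *admissible for $U$* if $\|q\|\le0.97$ and $\langle u_v,q-y\rangle\ge1/4$ whenever $v\in U$ and $\|y-v\|\le w$. For $d\ge2$, $v\in V$, $v'\in V'$ and $1\le\lambda\le5/4$:

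- $v+\lambda(v-v')$ is admissible for $\{v\}$;
- $2v'-v$ is admissible for $\{v'\}$;
- $\frac34e_2$ is admissible for $\{v,v'\}$ if $d\ge3$.

Indeed, the inner products involved are at least $1/\sqrt8-2/40-1/80>1/4$, and the norms are at most $0.275+1.25\cdot0.55<0.97$.

Since $\sqrt{1+\Lambda^2/2}<L$, we can fix $\gamma\in(0,1)$ with
$$(1+\gamma)\sqrt{1+\Lambda^2/2}+\gamma(3+L)\le L.\tag{3.1}$$
For $b,c\in(0,\varepsilon)$ and $m\in\{1,2,\dots,\infty\}$ put
$$\theta_m(t)=\max\{1/m,\ \omega_c(t)/16\},\qquad\rho_{b,m}(t)=\operatorname{sgn}(t-b)\min\{\omega_b(t),\theta_m(t)\}.$$
With $h=t_+-\gamma\rho_{b,m}(t_+)$ and $\mu=\gamma(1/m-|t_+-b|)_+$, define
$$T[b,m,q,U](t,y)=P_B\big(\max\{h,\phi_U(y)\},\ (1-\mu)\psi_U(y)+\mu q\big).$$
The dependence on $c$ is suppressed. Finally, put
$$A_U(t,y;\rho)=P_B\big(\max\{t_+-\gamma\rho,\ \phi_U(y)\},\ \psi_U(y)\big).$$
Outside a slab the mapping does not depend on $q$:
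$$T[b,m,q,U](t,y)=A_U\big(t,y;\rho_{b,m}(t_+)\big)\qquad\text{if }|t_+-b|\ge1/m.\tag{3.2}$$

**Lemma 3.3.** *If $m<\infty$ and $q$ is admissible for $U$, then $T[b,m,q,U]\in\mathcal T_L(B)$, and its only fixed point is $p=(b,q)$. Moreover, $r(t,v)>\varepsilon$ for $v\in U$ and $0<t<\varepsilon$.*

*Proof.* Put $s=\Lambda/2$, so that $2\varepsilon=ws$. The function $\phi_U$ is $s$-Lipschitz, and $\psi_U$ is $(1+16\varepsilon s)$-Lipschitz, where
$$(1+16\varepsilon s)^2=1+(16w+256\varepsilon^2)s^2\le1+s^2.$$
Hence $(h,y)\mapsto(\max\{h,\phi_U(y)\},\psi_U(y))$ is $\sqrt{1+2s^2}$-Lipschitz. The mapping $(t,y)\mapsto(h,y)$ is $(1+\gamma)$-Lipschitz. The term $\mu(q-\psi_U(y))$ is $\gamma(3+L)$-Lipschitz on $B$. By (3.1), $T$ is $L$-Lipschitz.

Admissibility gives $\phi_U(q)=0$, so $Tp=p$. The number $h$ lies between $t_+$ and $b$, and $|h-b|<|t-b|$ unless $t=b$. Writing $\phi=\phi_U(y)$, we have
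$$(\max\{h,\phi\}-b)^2\le(h-b)^2+\phi^2,$$
$$\|\psi_U(y)-q\|^2\le\|y-q\|^2-2\phi^2+16\phi^4\le\|y-q\|^2-\tfrac32\phi^2.$$
Therefore
$$\|T(t,y)-p\|^2\le(h-b)^2+\phi^2+(1-\mu)^2\|\psi_U(y)-q\|^2\le\|(t,y)-p\|^2.$$
Equality forces $t=b$ and $\phi=0$. Then $\mu>0$, which forces $y=q$. So $T$ is quasi-nonexpansive and $Fix(T)=\{p\}$.

At $(t,v)$ with $v\in U$ and $0<t<\varepsilon$, the argument of $P_B$ has first coordinate $2\varepsilon$, and its second component has norm at most $0.97$. It therefore lies in $B$, and $r(t,v)\ge2\varepsilon-t>\varepsilon$. □

*Proof of Theorem 3.1.* For $v\in V$ put $U(v)=\{v\}$ if $d\ge2$. For $v'\in V'$ put $U'(v')=\{v'\}$ if $d\ge3$. In the remaining cases these sets are empty.

Suppose the assertion fails. Then an integer $Q$ bounds the cost at all the pairs specified in it, and $2Q<n$ if $d\ge2$. By Lemma 3.3, this bound covers every run below on a mapping $T[b,m,q,U]$ with $m<\infty$. We reach a contradiction in five steps.

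**Step 1.** *Choice of $c$.*

Start the converter at $(t_0,v)\in B$, with $t_0\in\mathbb Q$ and $v\in V$. Answer each query $(t,y)$ by $A_{U(v)}(t,y;\rho)$ with an arbitrary $\rho\in\mathbb Q+\mathbb Qt_+$. Let $X$ be the set of all numbers $t_+$ that occur among the first $Q$ queries of such runs.

There are countably many inputs and countably many answers to each query, so $X$ is countable. Its definition involves neither $b$ nor $c$. Fix $c\in(0,\varepsilon)\setminus X$.

**Step 2.** *The run at $x'=(c,v')$ is the same for a whole interval of values of $b$.*

For finite $m$, start the converter at $(c,v')$ with $v'\in V'$. Answer each query by $A_{U'(v')}(t,y;\pm\theta_m(t_+))$, with arbitrary signs. Let $E_m\subset[0,1]$ consist of $c$ and all numbers $t_+$ that occur among the first $Q$ queries of such runs. Then $|E_m|\le n2^Q$.

List each $E_m$ as a tuple of this length, and restrict $m$ to a subsequence along which the tuples converge. Choose $\delta\in(0,c)$ such that no coordinate of the limit lies in $[c-\delta,c)$. Then there are $\delta_m\to0$ such that, for large $m$, we have $8/m\le\delta_m\le\delta/4$ and
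$$E_m\cap(c-\delta,\ c-\delta_m)=\emptyset.$$

Let $b\in I_m:=[c-\delta/2,\ c-2\delta_m]$ and $t\in E_m$.

- If $t\le c-\delta$, then $b-t\ge(c-t)/2\ge\delta_m$.
- If $t\ge c-\delta_m$, then $t-b\ge\max\{\delta_m,|t-c|\}$.

In both cases $|t-b|\ge\max\{8/m,|t-c|/2\}$. Lemma 2.4 gives $\omega_b(t)\ge\theta_m(t)$. Thus $\rho_{b,m}(t)=\pm\theta_m(t)$, with a sign independent of $b\in I_m$.

By (3.2) and induction on the queries, the run at $x'$ on $T[b,m,q,U'(v')]$ is the same for all $b\in I_m$ and all admissible $q$. Denote its output by $x'-g_m'$. Passing to a further subsequence, we may assume that $g_m'\to g'=g'(v')$ for every $v'\in V'$.

**Step 3.** *Choice of $b$ and an inequality for $g'$.*

Let $v\in V$. In Step 2 we may take the mapping with fixed point $(c-2\delta_m,\ 2v'-v)$. By (C2) and (2.1),
$$\|g_m'\|^2\le2\langle g_m',(2\delta_m,v-v')\rangle,\qquad\text{and hence}\qquad\|g'\|^2\le2\langle g',(0,v-v')\rangle.$$

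Now fix $b\in(c-\delta/2,c)\setminus X$ so close to $c$ that $c-b\le\|g'(v')\|/2$ for each of the finitely many nonzero vectors $g'(v')$. Fix a rational $t_0\in(b,c)$ with
$$\lambda:=\frac{t_0-b}{c-t_0}\in[1,5/4].$$
For all $z=(t_0,v)$ with $v\in V$ and all $x'=(c,v')$ with $v'\in V'$, we obtain
$$\langle g',z-x'\rangle\ge\tfrac12\|g'\|^2-(c-b)\|g'\|\ge0.\tag{3.3}$$

**Step 4.** *The opposite inequality at $z$.*

Start the converter at $z=(t_0,v)$ and answer by $A_{U(v)}(t,y;\rho_{b,\infty}(t_+))$. By Lemma 2.4 this is one of the runs of Step 1. Its first $Q$ queries therefore satisfy $t_+\notin\{b,c\}$.

For large $m$, all these queries have $|t_+-b|\ge1/m$ and $\theta_m(t_+)=\theta_\infty(t_+)$. By (3.2), this is then also the run on $T[b,m,q,U(v)]$, for every admissible $q$. So it stops after at most $Q$ queries, with an output $z-g$ independent of $m$ and $q$. We have $g\ne0$: for $d\ge2$ by (C3) and Lemma 3.3, and for $d=1$ by exactness.

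Given $v'\in V'$, take $q=v+\lambda(v-v')$. The fixed point is then $(b,q)=z+\lambda(z-x')$. By (C2) and (2.1),
$$0<\|g\|^2\le-2\lambda\langle g,z-x'\rangle.\tag{3.4}$$

**Step 5.** *Both runs occur for one mapping.*

For large $m$, call a pair $(v,v')$ *blocked* if one of the following holds:

- the run of Step 2 at $(c,v')$ has a query with $\phi_{U(v)}(y)>0$;
- the run of Step 4 at $(t_0,v)$ has a query with $\phi_{U'(v')}(y)>0$.

The sets $\{\phi_v>0\}$ are pairwise disjoint. Hence at most $2Qn<n^2$ pairs are blocked if $d\ge2$, and none is blocked if $d=1$. Some pair $(v,v')$ is therefore unblocked for infinitely many $m$.

Take $q=\frac34e_2$ if $d\ge3$, and $q=v+\lambda(v-v')$ otherwise. For those $m$, consider
$$T=T[b,m,q,U(v)\cup U'(v')]\in\mathcal T_L(B).$$
When $m$ is large we have $b\in I_m$, and (3.2) shows that $T$ gives the same answers as before in both runs. Thus $N_Tz=z-g$ and $N_Tx'=x'-g_m'$. By (2.1), $\langle g-g_m',z-x'\rangle\ge0$. Letting $m\to\infty$ contradicts (3.3) and (3.4). □

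**Corollary 3.4.** *Let $L>1$.*

- *(a) If $C$ has more than one point, every exact converter for $\mathcal T_L(C)$ has unbounded cost.*
- *(b) Let $\mathcal H$ be infinite-dimensional, let $C$ contain its unit ball, and let $0<\varepsilon<\min\{1,\Lambda\}/320$. Then every $\varepsilon$-converter for $\mathcal T_L(C)$ has unbounded cost, even on pairs with $r(x)\ge\varepsilon$.*

*Proof.* Let $D\subset C$ be closed and convex, and let $T\in\mathcal T_L(D)$. Then $TP_D\in\mathcal T_L(C)$ has the same fixed points as $T$. Put $N=N_{TP_D}$. If $x\in D$, $P_DNx=x$ and $p\in Fix(T)$, then
$$\|x-p\|^2+\|Nx-x\|^2\le\|Nx-p\|^2\le\|x-p\|^2,$$
so $Nx=x$. Thus $T\mapsto P_DN|_D$ is a converter of the same kind and cost on $D$.

For (a), take a segment $D$, rescale and apply Theorem 3.1(c). For (b), take a $d$-dimensional unit ball and let $d\to\infty$ in Theorem 3.1(a). □

We next show that the bound is attained. Algorithm 1 encloses $Fix(T)$ in a convex set of points with small residual. Its first two steps are classical: ellipsoidal rounding [6], the centre of gravity method [13] and the approximation scheme of Bronshtein and Ivanov [4]. All choices follow a fixed convention, so that, for given $d$ and $L$, the output depends only on $T$ and $\varepsilon$.

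---

**Algorithm 1** Convex Enclosure of the Fixed Point Set

**Initialization:** Extend $T$ to $\mathbb R^d$ as $TP_B$. Put $K=B$, $\tau=\varepsilon^2/(100dL)$ and $\delta=\varepsilon/5$. Let $\ell$ be the least integer with $(1-1/e)^\ell<(\delta^2\tau/(24d^{3/2}))^d$.

**Step 1.** If $K$ lies within distance $\tau$ of a hyperplane $\Pi$, go to Step 3. Otherwise evaluate $T$ at the midpoints of the $2d$ semi-axes of the ellipsoid $E$ of Lemma 2.3. If all of them are fixed, go to Step 2. If one of them, $x$, is not, replace $K$ by $K\cap H_x$ and repeat Step 1.

**Step 2.** Choose a smallest $2\sqrt\delta$-net of the sphere $\|a\|=2$. For each $a$ in the net, start from $G=B$ and repeat $\ell$ times:

- let $x$ be the centroid of $G$;
- put $u=Tx-x$ if this vector is nonzero, and $u=a-x$ otherwise;
- replace $G$ by $\{z\in G:\langle u,z-x\rangle\ge0\}$.

Among the centroids fixed by $T$, let $x_a$ be one nearest to $a$. Return $B\cap(\operatorname{conv}\{x_a\}+2\delta B)$ and stop.

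**Step 3.** Enclose $P_\Pi B$ in a cube of side $2$ in $\Pi$, and consider its closed dyadic subcubes. Activate all cubes of the first generation whose diameter is at most $\varepsilon/(2\Lambda)$. Then repeat:

- evaluate $T$ at all vertices $x$ of the active cubes, and intersect $K$ with the sets $H_x$;
- if the current generation has diameter at most $\varepsilon/(4L)$, return $K$;
- discard the active cubes that are contained in $P_\Pi K$ or disjoint from it, and replace the others by their children.

---

**Theorem 3.5.** *Let $d\ge2$ and $L>1$. There are constants $C_d$ and $C_{d,L}$, depending only on their subscripts, such that the following hold for $\mathcal T_L(B)$ with*
$$\Phi(\varepsilon)=C_d(\Lambda/\varepsilon)^{d-1}+C_{d,L}\,\varepsilon^{3/2-d}\log(1/\varepsilon),\qquad0<\varepsilon\le1/2.$$

- *(a) There is an $\varepsilon$-converter of cost at most $\Phi(\varepsilon)$ at every pair $(T,x)$.*
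- *(b) There is a single exact converter whose cost, for every $\varepsilon\in(0,1/2]$, is at most $\Phi(\varepsilon)$ whenever $r(x)\ge\varepsilon$.*

*Proof.* Put $F=Fix(T)$. For (a) it suffices to show that Algorithm 1 returns, within $\Phi(\varepsilon)$ evaluations, a closed convex set $K$ with
$$F\subset K\subset\{z\in B:r(z)<\varepsilon\}.\tag{3.5}$$
We then take $N_T=P_K$. The first three steps of the proof analyze the corresponding steps of the algorithm.

**Step 1.** The set $K$ always contains $F$. As long as $K$ is not within $\tau$ of a hyperplane, all semi-axes of $E$ exceed $\tau/d$, by Lemma 2.3.

If the midpoint $x$ is not fixed, then $x\notin H_x$. The cut thus removes at least half of the ellipsoid $x+\frac12(E-o)\subset K$, hence at least the fraction $\frac12(2d)^{-d}$ of the volume of $K$. So this step uses $O_d(\log(1/\tau))$ evaluations. If it leads to Step 2, then $F$, being convex, contains a ball of radius $\tau/(2d^{3/2})$.

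**Step 2.** Fix $a$ and put $\beta=\delta^2/12$. By Lemma 2.3 and the choice of $\ell$, some point $z$ of $(1-\beta)P_Fa+\beta F\subset F$ is removed from $G$. Cuts with $u=Tx-x$ remove no point of $F$. So $z$ is removed at a centroid $x\in F$, and $\|x-a\|<\|z-a\|$. Hence $x_a$ exists, and
$$\|x_a-P_Fa\|^2\le\|x_a-a\|^2-\|P_Fa-a\|^2\le\|z-a\|^2-\|P_Fa-a\|^2\le12\beta=\delta^2.$$

Let $u$ now be any unit vector, and let $p$ maximize $\langle u,\cdot\rangle$ on $F$. Choose $\lambda\ge1$ with $\|p+\lambda u\|=2$, and a net point $a$ within $2\sqrt\delta$ of $p+\lambda u$. With $p'=P_Fa$,
$$\lambda\langle u,p-p'\rangle=\langle p+\lambda u-a,p-p'\rangle+\langle a-p',p-p'\rangle-\|p-p'\|^2\le2\sqrt\delta\,\|p-p'\|-\|p-p'\|^2\le\delta.$$
Thus $\langle u,p\rangle\le\langle u,x_a\rangle+2\delta$. Since $u$ is arbitrary, the returned set contains $F$. Its points are within $2\delta$ of $F$, so their residuals are at most $4\delta<\varepsilon$. This step uses $O_{d,L}(\varepsilon^{(1-d)/2}\log(1/\varepsilon))$ evaluations.

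**Step 3.** Initially there are $O_d(1+(\Lambda/\varepsilon)^{d-1})$ active cubes. A cube that is subdivided meets the boundary in $\Pi$ of the convex set $P_\Pi K$. For $\sigma\le2\sqrt d$, the $\sigma$-neighbourhood of this boundary has $(d-1)$-volume $O_d(\sigma)$. So $O_d(\sigma^{2-d})$ cubes of diameter $\sigma$ are subdivided. All later generations together therefore use $O_{d,L}(\varepsilon^{2-d}\log(1/\varepsilon))$ evaluations.

The returned set contains $F$. Let $z$ belong to it. A cube containing $P_\Pi z$ is never discarded as disjoint, so there are two cases.

Suppose first that $P_\Pi z$ lies in a cube discarded as contained in $P_\Pi K$. Each vertex $x$ of that cube is within $\tau$ of $H_x$, so $r(x)\le2\tau$. The diameter of the cube is at most $\min\{\varepsilon/(2\Lambda),2\sqrt d\}$. By Lemma 2.2,
$$r(P_\Pi z)^2\le\varepsilon^2/4+8L\sqrt d\,\tau+4\tau^2\le(0.6\,\varepsilon)^2,\qquad r(z)\le0.6\,\varepsilon+2L\tau<\varepsilon.$$

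Otherwise $P_\Pi z$ lies in an active cube of the last generation. For a vertex $x$ of this cube we have $z\in H_x$, so $r(z)\le2L(\varepsilon/(4L)+\tau)<\varepsilon$.

This proves (3.5). Adding the counts proves (a).

**Step 4.** For (b), let $K_j$ be the output of Algorithm 1 with tolerance $2^{-j}$, $j\ge1$. Then $\bigcap_jK_j=F$. Apply Lemma 2.5 with $C=B$, $\lambda_1=1$ and $\lambda_{j+1}=\lambda_j4^{-j}/(64L^2)$, and put $N_T=N_\infty$.

To compute $N_Tx$, first evaluate $Tx$. If $Tx=x$, return $x$. Otherwise let $n\ge1$ be least with $2^{1-n}\le r(x)$. By (3.5) and Lemma 2.2, $\operatorname{dist}(x,K_n)\ge2^{-n}/(2L)$. Hence, for all $j>n$,
$$f_n(N_nx)\ge\tfrac14f_n(x)\ge4\lambda_{n+1}\ge\lambda_j\operatorname{dist}(N_nx,K_j)^2.$$
So $N_Tx=N_nx$, which requires only $K_1,\dots,K_n$. If $r(x)\ge\varepsilon$, then $2^n\le4/\varepsilon$. Summing the costs from (a) and enlarging the constants proves (b). □

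The second term of $\Phi$ is of lower order as $\varepsilon\to0$. For small $\varepsilon$, Theorems 3.1 and 3.5 therefore agree up to factors depending only on $d$, for $\varepsilon$-converters when $d\ge2$ and for exact converters when $d\ge3$.

If no bound on the cost is required, neither finite dimension nor a Lipschitz condition is needed.

---

**Algorithm 2** Exact Conversion in a Separable Hilbert Space

**Initialization:** Fix a dense sequence $(a_j)$ in $C$ and put $\lambda_j=j^{-1}(1+\|a_j\|)^{-2}$. Given $x\in C$, return $x$ if $Tx=x$. Otherwise set $n=1$.

**Step 1.** Put $K_n=\{z\in\mathcal H:\langle a_n-Ta_n,z-a_n\rangle\le0\}$, and compute $z_n=N_nx$ as in Lemma 2.5.

**Step 2.** If $f_n(z_n)\ge(1+\|z_n\|)^2/n$, return $z_n$. Otherwise increase $n$ by one and repeat Step 1.

---

**Theorem 3.6.** *If $\mathcal H$ is separable, Algorithm 2 is an exact converter for the class of all continuous demicontractive self-mappings of $C$. The mapping $N_T$ it computes is firmly nonexpansive.*

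*Proof.* Inequality (1.1) gives $\langle a-Ta,p-a\rangle\le0$ for $a\in C$ and $p\in Fix(T)$. Thus $Fix(T)\subset K_j$ for all $j$.

For the converse we use Minty's argument [12]. If $Tx\ne x$ and $\theta>0$ is small, then $a=x+\theta(Tx-x)\in C$ satisfies
$$\langle a-Ta,x-a\rangle=\theta\langle a-Ta,x-Tx\rangle>0.$$
By continuity and density, $x\notin K_j$ for some $j$. So $C\cap\bigcap_jK_j=Fix(T)$. By Lemma 2.5, $N_\infty$ is firmly nonexpansive with this fixed point set.

Since $a_j\in K_j$, we have $\lambda_j\operatorname{dist}(z,K_j)^2\le(1+\|z\|)^2/j$. The stopping test therefore implies $f_\infty(z_n)=f_n(z_n)$, and the output is $N_\infty x$.

Finally, let $Tx\ne x$. The sequence $(z_n)$ is bounded, because $\|z_n-p\|\le\|x-p\|$ for $p\in Fix(T)$. Also, $f_n(z_n)\ge f_n(x)/4$ is bounded away from zero for large $n$. So the algorithm stops. □

**Corollary 3.7.** *Let $\mathcal H$ be separable, let $T_1,T_2,\dots$ be continuous demicontractive self-mappings of $C$ with a common fixed point, and let $0<\beta_m\le\bar\beta<1$. In (1.2), replace $T_m'$ by the mapping $N_{T_m}$ of Algorithm 2. Then every $S_k$ is nonexpansive, and each of its values is computed with finitely many evaluations. Moreover, $S=\lim_kS_k$ exists pointwise and $Fix(S)=\bigcap_mFix(T_m)$.*

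*Proof.* For nonexpansive mappings with a common fixed point and such weights, Shimoji and Takahashi [15] proved that the limit exists and fixes exactly the common fixed points. Apply this together with Theorem 3.6. □

## 4. Examples

The first example shows that exactness is essential in Theorem 3.1(c).

**Example 4.1.** On $[-1,1]$ there is an $\varepsilon$-converter of cost four for quasi-nonexpansive mappings. If $Fix(T)=[p_1,p_2]$, then $Tt<t$ exactly when $t>p_2$, and $Tt>t$ exactly when $t<p_1$. Take an integer $n>4/\varepsilon$ and the grid $t_j=j/n$, $|j|\le n$. Put
$$\sigma_j=\begin{cases}1,&j>-n\text{ and }Tt_{j-1}<t_{j-1},\\-1,&j<n\text{ and }Tt_{j+1}>t_{j+1},\\0,&\text{otherwise.}\end{cases}$$
Let $N_T$ interpolate the values $t_j-\sigma_j/n$ linearly.

The sequence $(\sigma_j)$ is nondecreasing, so the slopes of $N_T$ lie in $[-1,1]$. On a grid interval that meets $Fix(T)$, both values of $\sigma$ vanish. Every fixed point of $N_T$ lies within $2/n$ of $Fix(T)$, and so has residual at most $4/n<\varepsilon$. A value on $[t_j,t_{j+1}]$ uses only $Tt_{j-1},\dots,Tt_{j+2}$.

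No continuity of the mappings $T_m$ is assumed in [2]. The second example shows that in this generality no converter exists at all.

**Example 4.2.** On $C=[0,1]^2$, define for $b,q\in[0,1]$
$$T_{b,q}(t,y)=\begin{cases}(t-\operatorname{sgn}(t-b)\,\omega_b(t),\ y),&t\ne b,\\(b,q),&t=b.\end{cases}$$
This mapping is quasi-nonexpansive, with the unique fixed point $(b,q)$. Suppose that a rule satisfies (C1) and (C2) for all these mappings.

Consider its runs from rational inputs in which each query $(t,y)$ receives an answer $(t',y)$ with $t'\in\mathbb Q+\mathbb Qt$. Only countably many queries occur in them. Choose $b$ different from all their first coordinates.

At rational points, $N_{T_{b,q}}$ is then independent of $q$. By (C1) it is independent of $q$ everywhere, and by (C2) it fixes the whole segment $\{b\}\times[0,1]$. In particular it fixes $(b,1)$, whose residual under $T_{b,0}$ is $1$. Thus there is no exact converter, and no $\varepsilon$-converter with $\varepsilon\le1$.

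## 5. Conclusions

The passage from demicontractive to nonexpansive mappings in [2] cannot be achieved by any deterministic formula with a bounded number of evaluations. For continuous mappings in a separable Hilbert space it can be achieved with finitely many evaluations at each point. For $\mathcal T_L(B)$ with $d\ge3$, the optimal cost at points of residual at least $\varepsilon$ has order $(\sqrt{L^2-1}/\varepsilon)^{d-1}$ as $\varepsilon\to0$.

In the plane we have determined the cost of $\varepsilon$-converters, but not the residual-dependent cost of exact converters. Randomized rules, and the existence of exact converters in nonseparable spaces, are not treated here.
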